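# The Exact Order Barrier for Two-Jacobian Multi-Step Methods with a Newton Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider methods without memory for a system of $n$ equations that evaluate the residual and the Jacobian at the current iterate and at its Newton predictor, and then $k$ further residuals. For every $n\ge2$ and $k\ge0$ we determine the largest local order that such a method can guarantee, in exact arithmetic, on all smooth systems with a simple zero. The further points and the output may be chosen by arbitrary deterministic rules. The answer is an integer $p_k(n)$ given by an explicit linear recurrence. For three-step methods ($k=1$) it is six when $n\ge3$ and seven when $n=2$. It equals $2k+4$ exactly when $n\ge k+2$, and in each fixed dimension it grows exponentially with $k$. A method based on minimum-norm interpolation attains it with one LU factorization and, for fixed $k$, $O(n^2)$ further operations.

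*2020 Mathematics Subject Classification.* 65H10; 65Y20; 41A25.

*Key words and phrases.* nonlinear systems; maximal order; frozen Jacobian; multivariate interpolation.

## 1. Introduction

For a system $F(x)=0$ in $\mathbb R^n$, a residual costs $n$ scalar evaluations and a Jacobian costs $n^2$. Multi-step methods therefore take few Jacobians, factor only one, and obtain the rest of their order from residuals. A much studied form is

$$y=x-F'(x)^{-1}F(x),\qquad z=y-T_1F'(x)^{-1}F(y),\qquad x^+=z-T_2F'(x)^{-1}F(z).\tag{1}$$

Janngam and Comemuang [7, Theorem 4.4] give the barrier six for (1) when the matrices $T_1,T_2$ are functions of $F'(x)$ and $F'(y)$ and $F''$ satisfies a nondegeneracy condition. They reach order eight with a third Jacobian, and they ask whether the barrier extends to more steps.

Does the barrier come from the formula (1) or from the evaluations, and what replaces it when steps are added? We keep the evaluations and drop the formula. A *$k$-residual method* evaluates $F$ and $F'$ at $x$ and at the Newton point $y$, then evaluates $F(z_1),\dots,F(z_k)$, and returns a point $\Phi(x)$. Each $z_j$, and the output, may be any deterministic function of $x$ and the values already obtained. Thus (1) has $k=1$.

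The method has *order $p$* if, for every $C^\infty$ map $F$ on an open set and every simple zero $x^*$, the step is defined for $x$ near $x^*$ and $|\Phi(x)-x^*|=O(|x-x^*|^p)$. The constant may depend on $F$. This is a guaranteed order; particular systems may converge faster.

The answer is as follows. Let $n\ge2$. For a multi-index $\alpha\in\mathbb N_0^n$ put

$$\mu_i(\alpha)=\max\{0,\,2-|\alpha|+\alpha_i\}\quad(i=1,2),\qquad v(\alpha)=\mu_2+\max\{\mu_1,\mu_2\}.\tag{2}$$

List the multi-indices as $\alpha^0=0,\alpha^1,\alpha^2,\dots$ by increasing degree, and within a degree by increasing weight $v$. Write $d_l=|\alpha^l|$, $v_l=v(\alpha^l)$ and $N_m=\binom{n+m}{m}$. Define $p_k=p_k(n)$ by

$$p_0=4,\qquad p_k=p_{k-1}+v_k+\sum_{m\ge1}p_{k-N_m},\tag{3}$$

where terms with a negative index are zero.

**Main Theorem.** *For every $n\ge2$ and $k\ge0$, the maximal order of a $k$-residual method in $\mathbb R^n$ is $p_k(n)$.*

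**Table 1.** The maximal order $p_k(n)$.

| | $k=0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|---|
| $n=2$ | 4 | 7 | 11 | 17 | 26 | 41 | 63 |
| $n=3$ | 4 | 6 | 9 | 13 | 17 | 24 | 35 |
| $n=4$ | 4 | 6 | 8 | 11 | 15 | 19 | 25 |
| $n=5$ | 4 | 6 | 8 | 10 | 13 | 17 | 21 |
| $n\ge8$ | 4 | 6 | 8 | 10 | 12 | 14 | 16 |

For $n\ge3$, then, no use of the evaluations in (1) guarantees more than six. In the plane the same evaluations give seven. This is compatible with [7], whose weights cannot depend on $F(z)$. Replacing the third Jacobian of [7] by one residual gives order eight for $n\ge4$, nine for $n=3$ and eleven for $n=2$.

The closest general upper bound is due to Castro Marín [2, Theorem 3.4], who proved and refined the Cordero–Torregrosa conjecture. For our class it gives $6\cdot2^k$ in every dimension. It is obtained by reduction to one equation, where the Kung–Traub conjecture [9] was proved by Colbrook [3]. On the constructive side, gaining two orders from a further residual is familiar; see [10], where the second Jacobian is taken at Jarratt's point. Maximal orders of interpolatory and secant methods in several variables were studied by Woźniakowski [11] and Jankowska [6] under conditions on the positions of the points. The lag $N_1=n+1$ in (3) is that of the secant method. Neither half of our theorem assumes anything about these positions.

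Several tools are borrowed. Moving the zero while preserving earlier answers, and passing to a single entire counterexample, follow [1, 3]. The determinants of Section 2 are multivariate counterparts of the Wronskians in [3]. The main new difficulty, settled in Lemma 4.1, is that in several variables one evaluation might make such a determinant small on a whole ball. Minimum-norm recovery is classical [5], and bounding a product of successive errors by a determinant is a device from the analysis of greedy algorithms [4].

Section 3 explains the weights (2). Section 4 proves the barrier, Section 5 gives a method that attains it, and Section 6 counts its cost.

## 2. Notation

We fix $n\ge2$ and $k$. The small parameter $h$ is comparable to the error of $x$. We write $A\lesssim B$ for $A=O(B)$ as $h\to0$, and $A\asymp B$ when also $B\lesssim A$. Balls $B(c,\rho)$ are closed. A polynomial is *bounded* if its degree and coefficients are bounded independently of $h$. A function vanishes *to order $m$* at a point if its derivatives of order less than $m$ vanish there.

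Let $\mathcal P$ be the space of scalar polynomials of degree at most $k+4$, with the norm $\|g\|^2=\sum_\alpha|\partial^\alpha g(x)|^2/\alpha!$. The polynomials that the evaluations up to $z_j$ cannot detect form the space

$$K_j=\{g\in\mathcal P:\ g\text{ vanishes to order }2\text{ at }x\text{ and }y,\ \ g(z_1)=\dots=g(z_j)=0\}.$$

Let $\delta_\xi$ and $\partial^\alpha_\xi$ be the functionals $g\mapsto g(\xi)$ and $g\mapsto\partial^\alpha g(\xi)$. For an exterior product of functionals, $\|\cdot\|_j$ denotes the norm after restriction to $K_j$, that is, the square root of the Gram determinant. Put

$$\pi_j(\xi)=\|\delta_\xi\|_j=\max\{|g(\xi)|:g\in K_j,\ \|g\|\le1\}.$$

Gram–Schmidt orthogonalisation gives, for every exterior product $W$,

$$\|\delta_{z_{j+1}}\wedge W\|_j=\pi_j(z_{j+1})\,\|W\|_{j+1}.\tag{4}$$

Define

$$W_t(\xi)=\bigwedge_{|\alpha|\le t}\partial_\xi^\alpha,\qquad V_{j,l}(\xi)=\Big(\sum_S\Big\|\bigwedge_{\alpha\in S}\partial^\alpha_\xi\Big\|_j^2\Big)^{1/2}.$$

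Here $S$ runs over the sets of $l+1$ multi-indices that contain all those of degree less than $d_l$ and otherwise only indices of degree $d_l$. Thus $V_{j,0}=\pi_j$ and $V_{j,N_t-1}=\|W_t\|_j$. Each $V_{j,l}$ is the norm of a vector-valued polynomial in $\xi$.

**Lemma 2.1.** *Let $q$ be a vector-valued polynomial of bounded degree and let $B=B(a,\rho)$. Then*

$$\max_B\|q\|\asymp\max_\gamma\rho^{|\gamma|}\|\partial^\gamma q(a)\|,$$

*and the maximum over a ball of radius $O(\rho)$ containing $B$ has the same order. Given a bounded number of such polynomials, there is $c\in B$ with $\|q(c)\|\gtrsim\max_B\|q\|$ for each of them. At such a point,*

$$\|q(\xi)-q(c)\|\lesssim\|q(c)\|\,|\xi-c|/\rho\qquad\text{for }|\xi-c|=O(\rho).\tag{5}$$

*Proof.* Rescale $B$ to the unit ball. The first assertions are equivalences of norms in finite dimension. For the choice of $c$, discard the zero polynomials and normalise the others to have maximum one. The product of their squared norms is a nonzero polynomial. By compactness its maximum on $B$ has a uniform positive lower bound, and we take a maximiser. The bound on derivatives then gives (5). □

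We call such a point *generic in $B$* for the given polynomials. The next lemma is a weak form of Kergin interpolation [8].

**Lemma 2.2.** *Let $f$ be of class $C^{k+5}$ on a fixed ball containing $x$. Given at most $k+5$ points of the ball, with repetitions allowed, there is $g\in\mathcal P$ with $\|g\|\lesssim\|f\|_{C^{k+5}}$ such that $f-g$ vanishes at each point to the order of its multiplicity.*

*Proof.* At the first point $a$ write $f(\xi)=f(a)+\sum_i(\xi-a)_if_i(\xi)$, where $f_i(\xi)=\int_0^1\partial_if(a+s(\xi-a))\,ds$. Expand each $f_i$ in the same way at the second point, and continue. This produces a polynomial with the stated bound. Every term of the remainder is a continuous function times a product of linear factors, one vanishing at each listed point. □

**Lemma 2.3.** *For vectors $\lambda,e_1,\dots,e_m$ in a Euclidean space,*

$$\|\lambda\|\,\|e_1\wedge\dots\wedge e_m\|\le2\sum_i\|e_i\|\,\Big\|\lambda\wedge\bigwedge_{i'\ne i}e_{i'}\Big\|.$$

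*Proof.* Write $\lambda=\sum a_ie_i+\lambda^\perp$, with $\lambda^\perp$ orthogonal to the $e_i$. The $i$th summand is at least $\|e_1\wedge\dots\wedge e_m\|\max\{|a_i|\|e_i\|,\|\lambda^\perp\|\}$. Apply the triangle inequality. □

## 3. The weights and the orders

Summing (3) gives the equivalent form

$$p_k=v_0+\dots+v_k+\sum_{j=0}^{k-1}(d_{k-j}-1)\,p_j.\tag{6}$$

All weights lie between $0$ and $4$. In degree one they are $2$ (taken $n-2$ times), $3$ and $4$. Hence

$$p_k=2k+4\quad(k\le n-2),\qquad p_{n-1}=2n+3,\qquad p_n=2n+7.$$

The generating function of $(p_k)$ is $\sum v_kX^k/(1-\sum_{m\ge0}X^{N_m})$. Let $\tau_n>1$ solve $\sum_{m\ge0}\tau^{-N_m}=1$. Since $N_0=1$, the only singularity in $|X|\le1/\tau_n$ is a simple pole at $1/\tau_n$. So $p_k$ is asymptotic to a positive multiple of $\tau_n^k$. For example, $\tau_2\approx1.55$ and $\tau_3\approx1.41$.

**Lemma 3.1.** *Put $q_j=p_j-p_{j-1}$ for $j\ge1$. Then*

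(a) $2\le q_j\le p_{j-1}$;

(b) $p_{\max\{0,j-n\}}\le2q_j$;

(c) $2p_{j-n}\le p_j$ *for* $j\ge n$.

*Proof.* (a) If $j\le n$, then $q_j=v_j\ge2$. Otherwise $q_j\ge p_{j-n-1}\ge4$.

For the upper bound use induction, and put $S_b=p_0+\dots+p_b$, with $S_b=0$ for $b<0$. The induction hypothesis gives $p_b\le4+S_{b-1}$ for $b<j$. The sum in (3) has $d_j-1$ nonzero terms, so

$$q_j\le4d_j+\sum_{m\ge1}S_{j-1-N_m}.$$

Each of the degrees $0,\dots,d_j-1$ contains an index $(0,m,0,\dots,0)$ of weight four. Thus $4d_j\le v_0+\dots+v_{j-1}$. Summing (3) now shows that the right side is at most $p_{j-1}$.

(b) For $j\le n$ this says $4\le2q_j$. For $j>n$, part (a) gives $p_{j-n}\le2p_{j-n-1}\le2q_j$.

(c) Put $a=j-n$. Since $p_{j-2}\ge p_a$, it suffices to show $q_j+q_{j-1}\ge p_a$. For $a=0,1$ this follows from $q_n=4$, $q_{n+1}\ge4$ and $p_1\le7$. For $a\ge2$, (3) gives

$$q_j\ge p_a-v_a-p_{a-n-1},\qquad q_{j-1}\ge p_{a-2}.$$

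The difference $p_{a-2}-p_{a-n-1}$ is at least $4\ge v_a$, except when $n=2$ and $a=3$. In that case it equals $3$, and $v_3=2$. □

Assume now $|x-y|\asymp h$. Call $c$ *well placed* if $|c-y|$ and the distance from $c$ to the line $xy$ are both $\asymp h^2$. The sine of the angle $xcy$ is then bounded below. Hence there are uniformly well-conditioned affine coordinates $\xi$, with origin $c$, in which

$$x=(a_1,0,\dots,0),\qquad y=(0,a_2,0,\dots,0),\qquad a_1\asymp h,\quad a_2\asymp h^2.$$

In these coordinates put

$$f_\alpha(\xi)=\xi^\alpha\,\Big(a_2-\xi_2-\frac{a_2}{a_1}\xi_1\Big)^{\mu_2}\,(a_1-\xi_1)^{\max\{0,\mu_1-\mu_2\}}.\tag{7}$$

The monomial $\xi^\alpha$ falls short of a double zero by $\mu_1$ at $x$ and by $\mu_2$ at $y$. The other factors supply what is missing, so $f_\alpha$ is bounded and vanishes to order two at both points. The quotient $f_\alpha/\xi^\alpha$ is $\asymp h^{v(\alpha)}$ at $c$, and is $O(h^{v(\alpha)})$ for $|\xi|=O(h^2)$. This size cannot be improved.

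**Lemma 3.2.** *Let $c$ be well placed. Suppose a bounded polynomial $g=\sum g_\alpha\xi^\alpha$ vanishes to order two at $x,y$ and to order $m$ at $c$. Then $g_\alpha=O(h^{v(\alpha)})$ for $|\alpha|=m$.*

*Proof.* Collect the terms of $g$ whose exponents agree with $\alpha$ in all variables except $\xi_2$. Their coefficients form a bounded polynomial in $\xi_2$ divisible by $\xi_2^{\alpha_2}(\xi_2-a_2)^{\mu_2}$. The quotient is bounded, so $g_\alpha=O(h^{2\mu_2})$. The same argument in $\xi_1$ gives $g_\alpha=O(h^{\mu_1})$.

This proves the claim unless $\mu_1=2$ and $\mu_2=1$, that is, unless $\alpha=(1,0,\dots,0)$. In that case $m=1$, and we show only the first two indices. We have

$$0=\partial_2g(x)=g_{01}+a_1g_{11}+O(h^2),\qquad0=\partial_1g(y)=g_{10}+a_2g_{11}+O(h^4).$$

Since $g_{01}=O(h^4)$, the first equation gives $g_{11}=O(h)$. The second gives $g_{10}=O(h^3)$. □

**Proposition 3.3.** *Let $|x-y|\asymp h$.*

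(i) *If $c$ is well placed and $l\le k$, then $V_{0,l}(c)\gtrsim h^{v_0+\dots+v_l}$.*

(ii) *Let $|c-y|=O(h^2)$, $0\le j\le k$ and $|z_i-c|\le r_i$, where $h^4\gtrsim r_1\ge\dots\ge r_j$. Then*

$$\|\delta_{z_1}\wedge\dots\wedge\delta_{z_j}\wedge\delta_c\|_0\lesssim h^{v_0+\dots+v_j}\prod_{i=1}^jr_i^{\,d_{j+1-i}}.$$

*Proof.* (i) The polynomials $f_{\alpha^0},\dots,f_{\alpha^l}$ are bounded elements of $K_0$. The matrix $(\partial^{\alpha^i}f_{\alpha^{i'}}(c))$ is triangular, with diagonal entries $\asymp h^{v_i}$. The change of coordinates acts within each degree and alters $V_{0,l}$ by a bounded factor.

(ii) With the offsets $z_i-c$ held fixed, the left side is the norm of a polynomial in $c$. There is a ball of radius $h^2$, within distance $3h^2$ of $y$, consisting of well-placed points. By Lemma 2.1 we may therefore assume that $c$ is well placed.

Given $g\in K_0$, remove its Taylor terms at $c$ of degrees $0,1,\dots,k$ in turn, by subtracting multiples of the $f_\alpha$. By Lemma 3.2 the multipliers are $O(\|g\|)$. Thus

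$$g=\sum_{|\alpha|\le k}\lambda_\alpha(g)f_\alpha+\sum_{k<|\alpha|\le k+4}\lambda_\alpha(g)\,\xi^\alpha,$$

with bounded linear functionals $\lambda_\alpha$. At $c$ only $f_0$ is nonzero, and $f_0(c)=O(h^4)$. Expanding the exterior product bounds it by a finite sum of terms

$$O\Big(h^4\prod_{i=1}^jh^{v(\gamma_i)}r_i^{|\gamma_i|}\Big),$$

where the $\gamma_i$ are distinct and nonzero, and $v$ is read as zero in degrees above $k$.

If some $\gamma_i$ is not among $\alpha^1,\dots,\alpha^j$, replace it by an unused member of that list. Either the degree is unchanged and the weight does not increase, or the degree falls and $r_i\lesssim h^4$ pays for the change of weight. So the term does not decrease, up to a constant. Among the orderings of $\alpha^1,\dots,\alpha^j$, the largest term assigns the highest degrees to the largest $r_i$. □

## 4. What the evaluations determine

### 4.1. The construction at one scale

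Fix a $k$-residual method, and let $\Omega$ be the open unit ball. Whenever a rule is undefined or requests a point outside $\Omega$, use the point $x$ instead. This changes no step that was defined for a map on $\Omega$.

Fix a polynomial map $G$ with a zero $c_*\in\Omega$ and $\|G'-I\|\le\frac12$ on $\Omega$. Fix also a scalar polynomial $\psi$ with $\psi(c_*)\ne0$, and a number $\eta>0$. Constants may depend on these choices. Take $|x-c_*|=h$. We answer the method's requests with maps

$$F=G+\psi H,\qquad H\in\mathcal P^n,\quad\|H\|\le\eta,$$

starting from $H=0$.

Suppose $F(c)=0$ with $c=c_*+O(h^2)$, and let $g\in\mathcal P$ be bounded with $|g(c)|=\varepsilon$, where $0<\varepsilon=O(h^2)$. If $|c'-c|\le\kappa\varepsilon$ and $\kappa$ is a small constant, the replacement

$$F\ \longmapsto\ F-\psi g\,\frac{F(c')}{\psi(c')g(c')}\tag{8}$$

moves the zero to $c'$ and changes $H$ by $O(\kappa)$. If $g\in K_j$, it preserves all answers up to $F(z_j)$.

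After the answers at $x$, the Newton point satisfies $|y-c_*|=O(h^2)$. Using $g=|\xi-x|^2$ in (8), we can move the zero anywhere in a ball $B_{-1}$ of well-placed points, of radius $\rho_{-1}\asymp h^2$, without changing those answers. Move it to a generic point $c_0\in B_{-1}$, and then answer at $z_0:=y$.

Once $c_j$ is chosen, put

$$\varepsilon_j=\pi_j(c_j),\qquad\rho_j=\kappa_j\varepsilon_j,\qquad B_j=B(c_j,\rho_j).$$

When the method names $z_{j+1}$, use an element of $K_j$ to move the zero to a generic point $c_{j+1}\in B_j$, and then answer.

Here $c_j$ is taken generic in $B_{j-1}$ for the polynomials defining $V_{j,l}$ with $l\le k-j$, for $\xi-z_j$, and for those of the polynomials

$$A^t_{m,\gamma}(\xi)=\frac1{m!\,\gamma!}\,\big(\partial^{\,m}_{z_j-\xi}\,\partial^\gamma\big)_\xi\wedge W_t(\xi)\quad\text{on }K_j\tag{9}$$

that have $t\le k$ and $m+|\gamma|=t+1$. The first factor in (9) applies $\partial^\gamma$ and $m$ derivatives along the vector $z_j-\xi$, and evaluates at $\xi$. All these polynomials are known as soon as $z_j$ is named.

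We have $\varepsilon_0=O(h^4)$ and $\varepsilon_j\le\pi_{j-1}(c_j)\lesssim\varepsilon_{j-1}$. So the constants $\kappa_j$ can be chosen successively to keep $\|H\|\le\eta$ and to make every ratio $\rho_j/\rho_{j-1}$ smaller than a prescribed constant. By (5) we may then assume the following.

> The norm of each polynomial of stage $j$ stays comparable to its value at $c_j$ throughout $B(c_j,2\rho_j)$, and this ball contains all later $B_i$.

Define

$$E(0,l)=v_0+\dots+v_l,\qquad E(j+1,l)=E(j,l+1)+(d_{l+1}-1)p_j.$$

By (6), $E(j,0)=p_j$. Also $E(j-1,1)=p_j$. We shall prove by induction that

$$V_{j,l}(c_j)\gtrsim h^{E(j,l)}\qquad(0\le l\le k-j).\tag{10}$$

### 4.2. The effect of one residual

**Lemma 4.1.** *Let $j<k$ and suppose (10) holds at stages $0,\dots,j$. Let $z\in\Omega$ with $\pi_j(z)>0$, and let $N_t\le k-j$. Put*

$$r=h^{p_j},\qquad\beta=\frac{V_{j,N_t}(c_j)}{V_{j,N_t-1}(c_j)},\qquad\sigma_t(\xi)=\frac{\|\delta_z\wedge W_t(\xi)\|_j}{\pi_j(z)\,\|W_t(\xi)\|_j}.$$

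*Then $\max_{B_j}\sigma_t\gtrsim r^t\beta$, uniformly in $z$.*

*Proof.* Write $\varepsilon=\varepsilon_j$, $\rho=\rho_j$, $R=\rho_{j-1}$ and $B'=B(c_j,\rho/2)$. Then $r\lesssim\varepsilon\asymp\rho\le R$ and $\beta\lesssim1$.

The number $\pi_j(z)\sigma_t(\xi)$ is the largest value at $z$ of a unit element of $K_j$ vanishing to order $t+1$ at $\xi$. To bound it below we may use bounded polynomials of degree greater than $k+4$. Lemma 2.2 reduces them to $\mathcal P$, because only $4+j+1+(t+1)\le k+5$ points are involved.

*Step 1: the case $t=0$.* Let $i\le j$. Apply Lemma 2.3 on $K_i$ to $\delta_z$, $\delta_{c_j}$ and a first derivative at $c_j$. Bound the derivatives of $\xi\mapsto\delta_z\wedge\delta_\xi$ by Lemma 2.1. This gives

$$\pi_i(z)\,V_{i,1}(c_j)\lesssim\frac{\varepsilon_i}{\rho}\,\max_{\xi\in B'}\|\delta_z\wedge\delta_\xi\|_i.\tag{11}$$

For $i=j$ this is the assertion with $t=0$.

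*Step 2: consequences of a failure.* Let $t\ge1$, and suppose that $\max_{B_j}\sigma_t=o(r^t\beta)$ along a sequence $h\to0$.

For each set $Z\subseteq\{1,\dots,j\}$ with $|Z|\le n-1$, choose an affine function $\ell_Z$ of norm one vanishing at $z$ and at the $z_i$ with $i\in Z$. Choose $c$ generic in $B'$ for these functions, for $\xi-z$ and, if $j\ge1$, for $\delta_z\wedge\delta_\xi$ on $K_{j-1}$. Then $|\ell_Z(c)|\gtrsim\rho$ and $b:=|z-c|\gtrsim\rho$.

Multiplication by powers of a bounded affine function that vanishes at $c$ and equals $b$ at $z$ gives

$$\sigma_1(c)\gtrsim b^2,\qquad\sigma_t(c)\gtrsim b^{t-1}\sigma_1(c).$$

Consequently

$$b^{t+1}=o(r^t\beta),\qquad b^2\lesssim\sigma_1(c)=o(r).\tag{12}$$

We shall also use the following fact.

> $(*)$ If $|Z|\le n-1$, and a bounded polynomial $g$ vanishes to order two at $x,y$ and vanishes at $c$ and at all $z_i$ with $1\le i\le j$, $i\notin Z$, then $g(z)=o(r)$.

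To prove it, take a unit $f\in K_j$ with $f(z)=\pi_j(z)$. Since $|f(c)|\lesssim\varepsilon\lesssim|\ell_Z(c)|$, the polynomial $P=f-f(c)\ell_Z/\ell_Z(c)$ is bounded. It vanishes at $c$ and at the $z_i$ with $i\in Z$, and $P(z)=\pi_j(z)$. The product $gP$ shows that $|g(z)|\lesssim\sigma_1(c)$.

Passing to a subsequence, we have either $b=o(R)$ or $b\gtrsim R$. For $j=0$ the first alternative holds, by (12).

*Step 3: if $b\gtrsim R$, then $z$ lies close to the line from $c$ to $z_j$.* Put $u=z_j-c$ and $b'=|u|$. Genericity at stage $j$ gives $b'\gtrsim R$. Write $z-c=su+w$ with $w\perp u$. We claim that

$$\pi_j(z)\asymp\varepsilon,\qquad|w|=o(R),\qquad s=o(1),\qquad bb'=o(R^2/r).\tag{13}$$

Let $i=\max\{0,j-n+1\}$, so that $i\le j-1$. By (12) and Lemma 3.1(c), $b=o(\rho_{i-1})$; for $i=0$ this uses only $r\le h^4$. Take a unit $f_*\in K_i$ with $f_*(c)=\pi_i(c)$. It is $O(\pi_i(c))$ on $B(c,\rho_{i-1})$, so $f_*(z)=(1+o(1))f_*(c)$. Apply $(*)$, with $Z=\{i+1,\dots,j\}$, to $f-f(c)f_*/f_*(c)$. We obtain

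$$f(z)=(1+o(1))f(c)+o(r)\qquad\text{uniformly for unit }f\in K_i.\tag{14}$$

In particular $\pi_j(z)\asymp\varepsilon$ and $\pi_{j-1}(z)\asymp\varepsilon_{j-1}\asymp R$.

Next use (11) on $K_{j-1}$, where $V_{j-1,1}(c_j)\gtrsim r$ by (10). As $c$ is generic, there is a unit $g\in K_{j-1}$ with $g(c)=0$ and $|g(z)|\gtrsim r\varepsilon/R$. If $w\ne0$, multiply $g$ by $\langle\xi-c,w\rangle/|w|$, which vanishes at $c$ and $z_j$. This gives $\sigma_1(c)\gtrsim r|w|/R$. Hence $|w|=o(R)$.

Suppose $|s|\gtrsim1$ along a subsequence, so that $b'\lesssim b$. Take a unit $f\in K_j$ with $f(c)=\pi_j(c)$. It is $O(\varepsilon)$ on $B(c,R)$, so $|\nabla f(c)|\lesssim\varepsilon/R$. From $f(z_j)=0$ we get $\nabla f(c)\cdot u=-f(c)+O(b'^2)$. Since $|s|b'\le b$,

$$f(z)-f(c)=-sf(c)+O(\varepsilon|w|/R+b^2)=-sf(c)+o(\varepsilon).$$

This contradicts (14). Thus $s=o(1)$, and it follows that $|z-z_j|\asymp b'$.

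Finally let $i'=\max\{0,j-n\}$. As $b=o(\rho_{i'-1})$, there is a unit element of $K_{i'}$ whose value at $z$ is $\gtrsim h^{p_{i'}}$. Multiply it by two bounded affine functions, vanishing at $c$ and at $z_j$, whose values at $z$ are $b$ and $|z-z_j|$. Now $(*)$, with $Z=\{i'+1,\dots,j-1\}$, gives $bb'h^{p_{i'}}=o(r)$. By Lemma 3.1(b),

$$r\,h^{-p_{i'}}\le h^{2p_{j-1}}/r\lesssim R^2/r.$$

This completes (13).

*Step 4: expansion near $c$.* If $b\gtrsim R$, keep the number $s$ from Step 3 and put $\bar c=c+w/(1-s)$. If $b=o(R)$, put $s=0$ and $\bar c=z$. In both cases $\pi_j(z)\lesssim\varepsilon$, and for every $\xi$,

$$z-\xi=s(z_j-\xi)+(1-s)(\bar c-\xi).$$

Let $\omega=\min\{b,\kappa R\}$, where $\kappa$ is a small constant fixed below. Then $\omega\gtrsim\rho$, and eventually $|\bar c-c|\le\omega$. Write $\Delta=\|W_t(c)\|_j$ and, in both cases, $b'=|z_j-c|$.

Since $\delta_{z_j}$ vanishes on $K_j$, the polynomial in the numerator of $\sigma_t$ can be written as

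$$\varphi(\xi)=\delta_z\wedge W_t(\xi)=(\delta_z-s^{t+2}\delta_{z_j})\wedge W_t(\xi).$$

Taylor's formula at $\xi$ is exact on $\mathcal P$ and gives

$$\varphi(\xi)=\sum_{m,\gamma}s^m(1-s)^{|\gamma|}(\bar c-\xi)^\gamma A^t_{m,\gamma}(\xi)-s^{t+2}\sum_mA^t_{m,0}(\xi).\tag{15}$$

The terms with $m+|\gamma|\le t$ vanish. On $B(c,2\omega)$ we have $\|A^t_{m,\gamma}\|_j\lesssim b'^m\Delta$, and $|s|b'\le b$.

Consider the terms with $m+|\gamma|\ge t+2$. By (12), those with $\gamma\ne0$ contribute

$$O(b^{t+1}\omega\Delta)=o(\omega^{t+1}\beta\Delta).$$

Those with $\gamma=0$ occur only when $b\gtrsim R$, and then $\omega\asymp R$. Among them the two terms with $m=t+2$ cancel. By (12) and (13), the rest contribute

$$O(b^{t+2}b'\Delta)=o(r^{t-1}R^2\beta\Delta)=o(\omega^{t+1}\beta\Delta).$$

What remains of (15) is

$$\sum_{|\gamma|\le t+1}\theta_\gamma(\bar c-\xi)^\gamma A^t_{t+1-|\gamma|,\gamma}(\xi),$$

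where the scalars $\theta_\gamma$ do not depend on $\xi$, and $\theta_\gamma\to1$ when $|\gamma|=t+1$. Put

$$M=\max_\gamma|\theta_\gamma|\,\omega^{|\gamma|}\,\|A^t_{t+1-|\gamma|,\gamma}(c)\|_j.$$

The indices with $|\gamma|=t+1$ show that $M\gtrsim\omega^{t+1}\beta\Delta$. By genericity at stage $j$ and (5), freezing the factors $A^t$ at $c$ causes an error at most $C\kappa M$ on $B(c,2\omega)$, with $C$ independent of $\kappa$. The frozen polynomial has degree at most $t+1$. Its maximum on $B(c,2\omega)\supseteq B(\bar c,\omega)$ is $\gtrsim M$, again independently of $\kappa$.

Fix $\kappa$ small enough. By Lemma 2.1, $\varphi$ then has a derivative at $c$, of some order $m\le t+1$, whose norm is $\gtrsim M\omega^{-m}$. Since $B(c,\rho/2)\subseteq B_j$ and $\rho\lesssim\omega$,

$$\max_{B_j}\|\varphi\|_j\gtrsim M(\rho/\omega)^m\gtrsim\rho^{t+1}\beta\Delta.$$

Dividing by $\pi_j(z)\Delta\lesssim\rho\Delta$ gives $\max_{B_j}\sigma_t\gtrsim\rho^t\beta\gtrsim r^t\beta$. This contradicts the assumption of Step 2. □

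**Proposition 4.2.** *The bounds (10) hold for $j=0,\dots,k$.*

*Proof.* The case $j=0$ is Proposition 3.3(i). Assume the bounds through stage $j<k$. Let $l\le k-j-1$, and put $z=z_{j+1}$ and $t=d_{l+1}-1$.

If $\pi_j(z)=0$, then $K_{j+1}=K_j$ and $V_{j+1,l}\gtrsim V_{j,l+1}$, which suffices. Otherwise fix $\xi\in B_j$ and take the largest exterior product in $V_{j,l+1}(\xi)$. It consists of $W_t(\xi)$ and some derivatives of order $t+1$.

Project these derivatives, and $\delta_z/\pi_j(z)$, orthogonally to the factors of $W_t(\xi)$. The projections have norms $O(\beta)$ and $\sigma_t(\xi)$ respectively. Lemma 2.3 exchanges one derivative for $\delta_z/\pi_j(z)$, and (4) yields

$$V_{j+1,l}(\xi)\gtrsim\frac{\sigma_t(\xi)}{\beta}\,V_{j,l+1}(\xi).$$

By Lemma 4.1, $\max_{B_j}V_{j+1,l}\gtrsim h^{tp_j+E(j,l+1)}=h^{E(j+1,l)}$. The same bound holds at the generic point $c_{j+1}$. □

### 4.3. A single counterexample

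**Theorem 4.3 (Order barrier).** *Let $n\ge2$. For every $k$-residual method there are an entire map $F$, a simple zero $x^*\in\Omega$ and points $x_\nu\to x^*$, $x_\nu\ne x^*$, such that the step from $x_\nu$ is either undefined for $F|_\Omega$ or satisfies*

$$|\Phi(x_\nu)-x^*|\gtrsim\frac{|x_\nu-x^*|^{p_k}}{\big|\log|x_\nu-x^*|\big|}.$$

*Hence no $k$-residual method has order greater than $p_k(n)$.*

*Proof.* By Proposition 4.2, $\rho_k\gtrsim h^{p_k}$. After the method returns its output, use (8) once more to move the zero to a point of $B_k$ at distance at least $\rho_k$ from that output. Thus, for all small $h$, we obtain a map $G+\psi H$ on which the error is at least $\kappa h^{p_k}$, where $\kappa>0$ does not depend on $h$. Its zero lies within $h^2$ of $c_*$ if the moves are small enough. This zero differs from $x$ and, by genericity, from $z_0,\dots,z_k$.

Start with $F_0(\xi)=\xi$. At stage $\nu\ge1$ apply the construction with $G=F_{\nu-1}$ and $\psi(\xi)=\prod_a|\xi-a|^2$, where $a$ runs over all evaluation points of earlier stages. Choose $\eta$ so that the correction $\psi H$ and its derivative have norm at most $2^{-\nu-2}$ on the complex ball of radius $\nu$. Then choose $h=h_\nu\le\frac12$ so small that

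- $\kappa\ge1/|\log h_\nu|$;
- $h_\nu\le\frac12h_{\nu-1}^{p_k+1}$ if $\nu\ge2$;
- $h_\nu^2$ is less than the distance from the current zero to each earlier evaluation point.

The last condition keeps $\psi$ nonzero at the zero in the next stage. Call the resulting map $F_\nu$ and its starting point $x_\nu$.

The maps $F_\nu$ converge to an entire map $F$ with $\|F'-I\|\le\frac14$ and $|F(\xi)-\xi|\le\frac14$ on $\Omega$. Their zeros converge to a simple zero $x^*$ of $F$, which lies within $O(h_\nu^{p_k+1})$ of the zero of $F_\nu$. In particular $|x_\nu-x^*|/h_\nu\to1$. Later corrections vanish to order two at the evaluation points of stage $\nu$. So the step from $x_\nu$ is the same for $F$ as for $F_\nu$, and the estimate follows. □

## 5. The method MI($k$)

The barrier is attained by fitting a polynomial of least norm to the data and solving that model with the frozen factorization.

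**Method MI($k$).** Given $x$, proceed as follows.

1. Evaluate $F(x)$ and $J=F'(x)$. If $F(x)=0$, return $x$. Otherwise factor $J$ and set $y=x-J^{-1}F(x)$.
2. Evaluate $F(y)$ and $F'(y)$.
3. For $j=0,\dots,k$, let $M_j\in\mathcal P^n$ be the map whose components have least norm among those matching $F,F'$ at $x,y$ and $F$ at $z_1,\dots,z_j$. Starting from $\xi=x$, apply
$$\xi\leftarrow\xi-J^{-1}M_j(\xi)\tag{16}$$
$p_k$ times, and call the result $z_{j+1}$. If $j<k$, evaluate $F(z_{j+1})$.
4. Return $z_{k+1}$.

**Theorem 5.1.** *Let $n\ge2$ and let $F$ be of class $C^{k+5}$ near a simple zero $x^*$. With $h=|x-x^*|$, the method MI($k$) satisfies $|z_{j+1}-x^*|=O(h^{p_j})$ for $0\le j\le k$. In particular it has order $p_k(n)$.*

*Proof.* We have $|y-x^*|=O(h^2)$ and $|x-y|\asymp h$. Put $e_j=\pi_j(x^*)$. These numbers do not increase with $j$, and $e_0=O(h^4)$ by Proposition 3.3(ii).

First we relate the error to $e_j$. Suppose $z_1,\dots,z_j$ lie in $B(x^*,h)$. Lemma 2.2, applied at $x,x,y,y,z_1,\dots,z_j,x^*$, gives a bounded $T\in\mathcal P^n$ that matches the data and vanishes at $x^*$. By minimality $M_j$ is bounded too. The components of $M_j-T$ lie in $K_j$, so $|M_j(x^*)|\lesssim e_j$. Also $M_j'=J+O(h)$ on $B(x^*,h)$. One application of (16) therefore turns an error $e\le h$ into $O(e_j+he)$. Hence

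$$|z_{j+1}-x^*|\lesssim e_j+h^{p_k+1}.\tag{17}$$

By induction all the points stay in $B(x^*,h)$.

It remains to prove $e_j\lesssim h^{p_j}$, which we do by induction on $j$. If $e_j\le h^{p_k}$, there is nothing to prove. Otherwise (17) gives $|z_i-x^*|\lesssim e_{i-1}$ for $1\le i\le j$. A unit element of $K_{i-1}$ has zero gradient at $x$, so its gradient is $O(h)$ on $B(x^*,h)$. Consequently

$$\pi_{i-1}(z_i)=e_{i-1}(1+O(h)).$$

By (4) and Proposition 3.3(ii),

$$e_0e_1\cdots e_j\asymp\|\delta_{z_1}\wedge\dots\wedge\delta_{z_j}\wedge\delta_{x^*}\|_0\lesssim h^{v_0+\dots+v_j}\prod_{i=0}^{j-1}e_i^{\,d_{j-i}}.$$

Divide by $e_0\cdots e_{j-1}$. The remaining exponents $d_{j-i}-1$ are nonnegative, so the induction hypothesis and (6) give $e_j\lesssim h^{p_j}$. □

Theorems 4.3 and 5.1 together prove the Main Theorem.

## 6. Implementation and cost

The model $M_j$ can be found without a second large factorization. Put

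$$w=\xi-x,\qquad w_0=y-x,\qquad w_i=z_i-x,\qquad Q(s)=\sum_{m=2}^{k+4}\frac{s^m}{m!}.$$

The reproducing kernel of $\mathcal P$ is $1+\langle w,w'\rangle+Q(\langle w,w'\rangle)$. The minimum-norm interpolant is the unique interpolant in the span of the representers of the data. If $\Pi$ is the orthogonal projector onto $\operatorname{span}\{w_0,\dots,w_j\}$, this gives

$$\begin{aligned}M_j(\xi)={}&F(x)+Jw+\frac{Q'(\langle w,w_0\rangle)}{Q'(|w_0|^2)}\,(F'(y)-J)(I-\Pi)w\\&+\sum_{i=0}^j\Big(a_i\,Q(\langle w,w_i\rangle)+b_i\,Q'(\langle w,w_0\rangle)\,\langle w,w_i\rangle\Big).\end{aligned}$$

The third term matches $F'(y)$ in the directions orthogonal to the $w_i$ and affects no other condition. The vectors $a_i,b_i\in\mathbb R^n$ come from the values at $y,z_1,\dots,z_j$ and the derivatives at $y$ along $w_0,\dots,w_j$. These form a consistent linear system of order $2j+2$ with $n$ right-hand sides, and any solution may be used.

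For fixed $k$, building a model and applying (16) each cost $O(n^2)$. By Lemma 3.1(a), $p_k\le2^{k+2}$ in every dimension. A step of MI($k$) therefore takes $2n^2+(k+2)n$ scalar evaluations and $\frac23n^3+O(n^2)$ arithmetic operations, with a constant depending on $k$.

These statements concern exact arithmetic. The small systems become ill-conditioned as the points coalesce, and we make no claim about floating-point stability or running times.

## 7. Concluding remarks

The evaluations at $x$ and $y$ leave the derivative at the zero uncertain by $h^2$ in $n-2$ directions, by $h^3$ in one and by $h^4$ in the last. Each further residual removes the largest remaining uncertainty, so the order rises by two until the first $n-2$ directions are used up. The barrier six is the first instance of this rule, and the plane escapes it because it has no such direction. After $n$ residuals the earlier orders feed back through (3), and the growth becomes exponential.

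Two questions are left open. We have kept the second Jacobian at the Newton point, and the maximal order in a fixed dimension is not determined here when Jacobians may be placed freely or taken later in the step. It would also be useful to have a numerically stable form of MI($k$) that needs fewer triangular solves.
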